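\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\onecolumn

\title{A Complete Minimum-Volume Confidence Set Intersection Test for Any Number of Categories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum-volume confidence sets (MVCs) for the multinomial parameter are superlevel sets of a discontinuous exact $p$-value. An A/B test based on them must decide whether two such sets meet. Lin, Chen, Li, Pimentel-Alarc\'on and Malloy recently gave a sound test for this problem. It can remain undecided at every resolution, and each of its steps sums over all $\binom{n+k-1}{k-1}$ outcomes of $n$ samples in $k$ categories. We give a deterministic test that is both sound and complete. It finds the largest level at which the two MVCs intersect to within any $\eps>0$, together with a witness, in time $(1/\eps)^{O(\min\{k,\eps^{-2}\})}(k\log 2n)^{O(1)}$. For a fixed tolerance this is polynomial in $k$ and $\log n$, with an exponent that does not depend on the tolerance. No assumption is made on the counts. The main structural result is that, although MVCs are not convex, the level at which they separate is given by a single convex program, or by an explicit point, up to an error $O(k^{-1/2})$ that is uniform in the sample size and the data.
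\end{abstract}

\section{Introduction}

A confidence set records which parameter values an experiment has failed to rule out. Smaller sets separate competing hypotheses with less data, so it is natural to ask whether the smallest valid sets can be used in computation.

For the multinomial parameter the smallest sets are known. The level-set regions of Chafa\"i and Concordet \cite{chafai}, which extend Sterne's binomial construction \cite{sterne}, were shown by Malloy, Tripathy and Nowak \cite{malloy} to have minimum average volume. These \emph{minimum-volume confidence sets} (MVCs) retain the parameters at which the exact $p$-value is at least $\alpha$.

Even one such $p$-value is expensive. For $n$ samples and a fixed number $k$ of categories, Resin \cite{resin} computes it in time $O(n^{(k-1)/2})$, and Abraham \cite{abraham} in time $O(n^{(k-2)/2})$ or $O(n^{\lceil k/2\rceil/2}\log n)$. Discretizing the test statistic gives bounds in time polynomial in $n$ and $k$ \cite{keich}. All of these methods treat one parameter value at a time. In A/B testing one must decide whether \emph{any} parameter lies in the MVCs of both observed outcomes, and these sets may be nonconvex and disconnected \cite{lin22}.

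Two papers address this intersection problem. Lin, Li, Pimentel-Alarc\'on and Malloy \cite{lin22} treat $k=3$ by covering the regions on which the $p$-value is continuous. The closest work is that of Lin, Chen, Li, Pimentel-Alarc\'on and Malloy \cite{lin26}, who bound the $p$-values on adaptively refined cells in log-odds coordinates. Their main theorem shows that the answers \textsf{INTERSECT} and \textsf{DISJOINT} are correct whenever they are given, and it extends to general $k$. It does not ensure that either answer is given, and Section~\ref{sec:problem} exhibits an instance outside the decision margin that no amount of refinement resolves. In addition, every cell requires a pass over all $\binom{n+k-1}{k-1}$ outcomes, which is exponential in $k$ when $n\ge k$.

We remove both limitations. Our main result, Theorem~\ref{thm:main}, is a deterministic test that keeps the soundness guarantee of \cite{lin26}, resolves every instance more than $\eps$ outside the margin, and runs in time
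\[
(1/\eps)^{O(\min\{k,\,\eps^{-2}\})}\,(k\log 2n)^{O(1)} .
\]
It is thus an efficient polynomial-time approximation scheme, with additive error, for the level at which the MVCs separate. For fixed $k$ it is polynomial in $1/\eps$ and $\log n$. We first treat fixed $k$, where either ties between likelihoods carry little probability or the relevant outcomes are few enough to handle ties exactly. We then show that for large $k$ no search over cells is needed. It suffices to minimize the larger of the two negative log-likelihoods minus an entropy term, which is a convex problem (Theorem~\ref{thm:convex}).

\section{Notation and Basic Definitions}

Fix $k\ge2$ and $n\ge1$. An \emph{outcome} is an element of $\Omega=\{x\in\N^k:\sum_i x_i=n\}$, where $0\in\N$, and $m=|\Omega|=\binom{n+k-1}{k-1}$. For $\bp$ in the probability simplex $\Delta_k$, the random outcome $X$ has law $\PP_{\bp}(x)=\kappa(x)\prod_i p_i^{x_i}$, with $\kappa(x)=n!/\prod_i x_i!$. We write $\|\cdot\|$ for the Euclidean norm, $\TV$ for total variation distance and $\Phi$ for the standard normal distribution function. Square roots and logarithms of vectors are taken coordinatewise. The letters $C,c$ denote positive absolute constants that may change between occurrences, and constants in $O(\cdot)$ are absolute. Running times count bit operations.

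\begin{defi}[$p$-value and MVC \cite{chafai,malloy}]
The $p$-value of an outcome $r$ at $\bp$, and the MVC of $r$ at confidence level $1-\alpha$, are
\[
\rho_r(\bp)=\sum_{x\in\Omega:\ \PP_{\bp}(x)\le\PP_{\bp}(r)}\PP_{\bp}(x),
\qquad
\mathcal C^\star_\alpha(r)=\{\bp\in\Delta_k:\rho_r(\bp)\ge\alpha\}.
\]
The outcomes in the sum form the \emph{tail} of $r$ at $\bp$.
\end{defi}

We use the classical description of $X$ as independent Poisson counts conditioned on their total. Let $N$ be Poisson with mean $\lambda\ge0$. Its mass function is $e^{-\ell_\lambda(x)}$, where $\ell_\lambda(x)=\lambda-x\log\lambda+\log x!$ and $0\log0=0$. Put
\[
h(\lambda)=\EE\,\ell_\lambda(N),\qquad Z=\ell_\lambda(N)-h(\lambda),\qquad v(\lambda)=\Var Z,\qquad \chi(\lambda)=\Cov(Z,N).
\]
The functions $h,v,\chi$ are continuous on $[0,\infty)$ and vanish at $0$. Given $\bp$, we always write $\lambda_i=np_i$. Then
\begin{equation}\label{eq:poisson}
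\PP_{\bp}(x)=\exp\Big(\ell_n(n)-\sum_i\ell_{\lambda_i}(x_i)\Big),\qquad e^{\ell_n(n)}=\sqrt{2\pi n}\,\big(1+O(1/n)\big),
\end{equation}
and therefore
\begin{equation}\label{eq:S}
\rho_r(\bp)=\PP_{\bp}\big(S_{\bp}(X)\ge S_{\bp}(r)\big),\qquad\text{where}\quad
S_{\bp}(x):=\sum_i\big(\ell_{\lambda_i}(x_i)-h(\lambda_i)\big).
\end{equation}

The next lemma collects elementary facts about the Poisson law. The concavity and asymptotics of the entropy $h$ are well known; see \cite{adell}. Appendix~\ref{app:poisson} proves all parts.

\begin{lemma}[Poisson estimates]\label{lem:poisson}
Part (i) holds for $\lambda\ge0$, and the other parts for $\lambda>0$.
\begin{itemize}
\item[(i)] $\EE e^{|Z|/2}\le C$, \ $h(\lambda)=\frac12\log(1+\lambda)+O(1)$, and $\ell_\lambda(x)-h(\lambda)\ge\frac12(\sqrt x-\sqrt\lambda)^2-C$ for all $x\in\N$.
\item[(ii)] $\max\{0,-\log\lambda\}\le h'(\lambda)\le\log(1+1/\lambda)$, \ $h''(\lambda)\le-e^{-\lambda}/\lambda$, and $\chi(\lambda)=\lambda h'(\lambda)\in[0,1]$.
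\item[(iii)] $|v'(\lambda)|+|\chi'(\lambda)|\le C/\sqrt\lambda$.
\item[(iv)] $\Var(Z-\beta N)\ge\frac12\big(\frac{\lambda}{\lambda+2}\big)^2$ for every $\beta\in\R$.
\item[(v)] For $\lambda\ge1$, each of $h(\lambda)-\frac12\log(2\pi e\lambda)$, \ $v(\lambda)-\frac12$ and $\chi(\lambda)-\frac12$ is $O(\lambda^{-1/2})$.
\end{itemize}
\end{lemma}

\section{AB-Testing Intersection Problem}\label{sec:problem}

Let $a,b\in\Omega$ be the two observed outcomes, and set
\[
M(\bp)=\min\{\rho_a(\bp),\rho_b(\bp)\},\qquad M^\star=\max_{\bp\in\Delta_k}M(\bp).
\]
The maximum exists because $1-\rho_r(\bp)=\sum_x\PP_{\bp}(x)\mathbf 1\{\PP_{\bp}(x)>\PP_{\bp}(r)\}$ is lower semicontinuous. The two MVCs meet exactly when $M^\star\ge\alpha$.

\begin{defi}[Robust decision \cite{lin26}]
For a margin $\tau>0$, the MVCs \emph{robustly intersect} if $M^\star\ge\alpha+\tau$, and are \emph{robustly disjoint} if $M^\star\le\alpha-\tau$.
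\end{defi}

The test of \cite{lin26} reports an intersection only when $M\ge\alpha+\tau$ on a whole triangle. Witnesses may, however, be confined to a set where likelihoods tie. Take $a=(2,1,1)$ and $b=(1,2,1)$, so that $m=15$. Both outcomes are modes under the uniform parameter, and hence $M^\star=1$. An outcome that is not a mode has $p$-value at most $14/15$, and $a,b$ can both be modes only if $p_1=p_2$. With $\alpha=0.95$ and $\tau=0.01$, that test therefore returns \textsf{UNCERTAIN} at every resolution, although $M$ takes no value within $\tau$ of $\alpha$.

To obtain a complete test we bound $M^\star$ itself from both sides.

\begin{defi}[$\eps$-certificate]
An \emph{$\eps$-certificate} is a pair $(\underline M,\widetilde\bp)\in\mathbb Q\times\Delta_k$ with
\[
\underline M\ \le\ M(\widetilde\bp)\ \le\ M^\star\ \le\ \underline M+\eps .
\]
\end{defi}

Throughout, $1/\eps$ is an integer and is at least $2$. The point $\widetilde\bp$ will be specified exactly, as the normalization of a vector of roots of rational numbers.

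\section{Certified Intersection Test for Fixed $k$}\label{sec:fixed}

This section computes an $\eps$-certificate at a cost that is exponential in $k$ but polylogarithmic in $n$. Let
\[
B=C_0k/\eps,\qquad \delta=B^{-6},
\]
where $C_0$ is a sufficiently large absolute integer. The constants $C$ below do not depend on $C_0$. We call a computation \emph{affordable} if it takes time $B^{O(k)}(\log 2n)^{O(1)}$.

\subsection{Square-root coordinates and likelihood-ordering halfspaces}

For nonzero $s\in[0,\infty)^k$ let $\bp(s)=(s_i^2/\|s\|^2)_{i\le k}$. As observed in \cite{lin22,lin26}, likelihood comparisons are linear after taking logarithms. For positive $s$ and $u=\log s$, an outcome $x$ is in the tail of $r$ at $\bp(s)$ if and only if
\[
g_{x;r}(u):=\log\frac{\PP_{\bp(s)}(x)}{\PP_{\bp(s)}(r)}=\log\frac{\kappa(x)}{\kappa(r)}+2\sum_i(x_i-r_i)u_i\ \le\ 0 .
\]
The law of $X$ is controlled by distances in $s$, through the standard Hellinger bound.

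\begin{lemma}[Continuity of the law]\label{lem:tv}
$\TV(\PP_{\bp(s)},\PP_{\bp(s')})\le\big\|\sqrt{n\bp(s)}-\sqrt{n\bp(s')}\big\|\le2\sqrt n\,\|s-s'\|/\|s\|$.
\end{lemma}
\begin{proof}
Call the middle quantity $H$. By the multinomial theorem, $A:=\sum_x(\PP_{\bp(s)}(x)\PP_{\bp(s')}(x))^{1/2}$ equals $(1-H^2/2n)^n\ge1-H^2/2$. Hence $\TV\le\sqrt{1-A^2}\le H$. The second inequality is $\|s/\|s\|-s'/\|s'\|\|\le2\|s-s'\|/\|s\|$.
\end{proof}

\subsection{A compact search domain}

The search domain of \cite{lin26} comes from the bound $\rho_r(\bp)\le m\PP_{\bp}(r)$. We need a bound that does not deteriorate with $n$.

\begin{lemma}[A tail bound uniform in $n$]\label{lem:tail}
For all $\bp\in\Delta_k$, $y\in\R$ and $0\le\zeta\le\frac14$,
\[
\PP_{\bp}\big(S_{\bp}(X)\ge y\big)\le C\sqrt k\,\exp(Ck\zeta^2-\zeta y).
\]
\end{lemma}
\begin{proof}
Choose $j$ with $\lambda_j\ge n/k$ and expand $\EE e^{\zeta S_{\bp}(X)}$ by \eqref{eq:poisson}. By Lemma~\ref{lem:poisson}(i), category $j$ contributes the factor
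\[
\exp\big(-h(\lambda_j)-(1-\zeta)(\ell_{\lambda_j}(x_j)-h(\lambda_j))\big)\le C\lambda_j^{-1/2}.
\]
The other coordinates determine $x_j$. Summing freely over them gives $\EE e^{\zeta S_{\bp}(X)}\le C\sqrt{n/\lambda_j}\prod_{i\ne j}\EE e^{\zeta Z_i}$, where $Z_i$ is the variable $Z$ for mean $\lambda_i$. Each $Z_i$ is centered with $\EE e^{|Z_i|/2}\le C$, so $\EE e^{\zeta Z_i}\le e^{C\zeta^2}$. Apply Markov's inequality.
\end{proof}

Let $d(x,y)=\max_i|\sqrt{x_i}-\sqrt{y_i}|$. If $d(x,n\bp)>B$, then $S_{\bp}(x)\ge B^2/2-Ck$ by Lemma~\ref{lem:poisson}(i). Lemma~\ref{lem:tail} with $\zeta=\frac14$ and \eqref{eq:S} thus give, for every $\bp$,
\begin{equation}\label{eq:local}
\PP_{\bp}\big(d(X,n\bp)>B\big)\le1/B,\qquad\text{and}\qquad \rho_r(\bp)\le1/B\ \text{ whenever }d(r,n\bp)>B .
\end{equation}

Call $s\in(\delta\mathbb Z)^k$ \emph{admissible} if
\[
s_i\ge1/B\ \text{ and }\ |s_i-\sqrt{a_i}|\le2B\ \text{ for all }i,\qquad \|s\|^2\ge n/4,\qquad d(n\bp(s),r)\le2B\ \text{ for }r\in\{a,b\}.
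\]
Its \emph{cell} is the cube $T_s=s+[0,\delta]^k$. There are at most $(4B/\delta+1)^k$ admissible points, and listing them is affordable. Lemma~\ref{lem:tv} gives
\begin{equation}\label{eq:celltv}
\TV(\PP_{\bp(s)},\PP_{\bp(s')})\le4\sqrt k\,\delta\le1/B\qquad(s'\in T_s).
\end{equation}
The cells avoid the boundary of the simplex. The next lemma shows that little is lost by this, so zero counts need no separate treatment.

\begin{lemma}[The cells contain a near-optimal point]\label{lem:cells}
If $M^\star>1/B$, then some cell contains a point $s'$ with $M(\bp(s'))\ge M^\star-3k/B$.
\end{lemma}
\begin{proof}
Let $\bp^\star$ attain $M^\star$, let $s^\star=\sqrt{n\bp^\star}$, and put $s'_i=\max\{s_i^\star,1/B\}$. Suppose $x$ lies in the tail of $r$ at $\bp^\star$ and vanishes on every raised coordinate. Passing from $s^\star$ to $s'$ leaves $\kappa(x)\prod_i s_i^{2x_i}$ unchanged and does not decrease $\kappa(r)\prod_i s_i^{2r_i}$. So $x$ stays in the tail. Under $\bp^\star$, some raised coordinate of $X$ is nonzero with probability at most $k/B^2$. By Lemma~\ref{lem:tv} the two laws are within $2\sqrt k/B$ in total variation. This proves the inequality.

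Now round $s'$ down to $s\in(\delta\mathbb Z)^k$. Then $s_i\ge1/B$ and $|s_i-s_i^\star|\le1/B$. Hence $\|s\|\ge\sqrt n/2$ and $d(n\bp(s),n\bp^\star)\le2\sqrt k/B$. By \eqref{eq:local}, $d(r,n\bp^\star)\le B$ for $r\in\{a,b\}$, so $s$ is admissible.
\end{proof}

It remains to maximize $M$ on a cell. A \emph{cell estimate} for $T_s$ is a rational number $\widehat M_s\ge0$ and a point $\bp_s$ with
\begin{equation}\label{eq:cellest}
M(\bp_s)\ge\widehat M_s-C/B,\qquad M(\bp(s'))\le\widehat M_s+C/B\quad\text{for all }s'\in T_s .
\end{equation}
Relabel the categories so that $a_k=\max_i a_i$, and call $a_i$ \emph{large} if $a_i>B^4$.

\subsection{Certified bounds on a cell: at most one large count}

In this case ties can matter, and we resolve them exactly. To limit the number of halfspaces we use a deterministic sampling theorem of Chazelle and Matou\v{s}ek \cite[Section~2]{cm}. Let $\mathcal R$ be a family of subsets of a finite set $V$. Suppose that on any $j$ elements of $V$ the family has $O(j)^{d_0}$ traces, and that they can be listed in $O(j)^{d_0+1}$ operations. Then $(d_0B)^{O(d_0)}|V|$ operations suffice to find $\cY\subseteq V$ of size $O(d_0B^2\log(d_0B))$ such that
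\[
\Big|\frac{|R\cap\cY|}{|\cY|}-\frac{|R|}{|V|}\Big|\le\frac1B\qquad\text{for all }R\in\mathcal R .
\]

\begin{prop}\label{prop:one}
If at most one $a_i$ is large, then a cell estimate for any admissible $s$ is affordable.
\end{prop}
\begin{proof}
\emph{The relevant outcomes.} Let $\cX=\{x\in\Omega:d(x,a)\le4B\}$. This set contains $a$ and $b$, and $\PP_{\bp(s)}(\cX)\ge1-1/B$ by \eqref{eq:local}. For $x\in\cX$ we have $|x_i-a_i|\le9B^3$ when $i<k$, and hence $|x_i-a_i|\le B^4$ for all $i$. So $|\cX|=B^{O(k)}$, and $\kappa(x)/\kappa(a)=\prod_i a_i!/x_i!$ is a rational number of $B^{O(1)}\log2n$ bits. We can therefore compute the conditional law of $\PP_{\bp(s)}$ on $\cX$ exactly. Round it to the uniform law on a multiset $V$ of $B|\cX|$ outcomes, at a cost of at most $1/B$ in total variation.

\emph{Exact arithmetic.} In the coordinates $u$, the cell is a box $U$. Each facet of $U$, and each equation $g_{x;r}=0$ with $x\in\cX$ and $r\in\{a,b\}$, has the form $\langle w,u\rangle=\log\xi$. Here $w$ is an integer vector with entries of size at most $4B^4$, and $\xi$ is a positive rational of $B^{O(1)}\log2n$ bits. By Cramer's rule, a nonsingular system of such equations has a solution with coordinates $(\log\xi_i)/Q$, where $Q\le B^{O(k)}$ is a positive integer and each $\xi_i$ is a rational of $B^{O(k)}\log2n$ bits. The sign of any further constraint at this solution is found by comparing a rational of $B^{O(k)}\log2n$ bits with $1$. Each such step is affordable, and we count it as one operation.

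\emph{Sampling.} Let $\mathcal R$ consist of the sets $R_{r,u}=\{x\in V:g_{x;r}(u)\le0\}$ for $r\in\{a,b\}$ and $u\in U$. On $j$ elements there are at most $2(j+1)^k$ traces, by the usual count of cells in a hyperplane arrangement. We list them for each $r$ by adding one element at a time and discarding unrealizable patterns. To test a pattern, consider the polytope of pairs $(u,z)\in U\times[0,\log2]$ with $g_{x;r}(u)\le0$ for the included $x$ and $g_{x;r}(u)\ge z$ for the excluded $x$. The pattern is realizable if and only if some vertex has $z>0$. The constraints have the form above, so enumerating vertices lists all traces in $(2j)^{O(k)}$ operations. The sampling theorem applies with $d_0=O(k)$ and yields $\cY$ of size $B^{O(1)}$. Together with \eqref{eq:celltv}, this gives
\[
\big|M(\bp(e^u))-\widehat M(u)\big|\le4/B\quad\text{for all }u\in U,\qquad\text{where}\quad \widehat M(u):=\min_{r\in\{a,b\}}\frac{|R_{r,u}\cap\cY|}{|\cY|}.
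\]

\emph{Maximization.} Given $u\in U$, intersect $U$ with all halfspaces $\{g_{x;r}\le0\}$, $x\in\cY$, $r\in\{a,b\}$, that contain $u$. The result is a nonempty polytope, and $\widehat M\ge\widehat M(u)$ at each of its vertices. So $\widehat M$ attains its maximum over $U$ at a point determined by $k$ of the $2|\cY|+2k$ equations. We try all $B^{O(k)}$ such points that lie in $U$ and return the best one with its value.
\end{proof}

\subsection{Certified bounds on a cell: two large counts}

Two large counts make near-ties improbable.

\begin{lemma}[Anticoncentration]\label{lem:anti}
Let $1\le\lambda_i\le\lambda_j$ with $i\ne j$. For every interval $I$ of length $\eta$,
\[
\PP_{\bp}\big(\log\PP_{\bp}(X)\in I\big)\le C\big(\sqrt\eta+\lambda_i^{-1/2}\big).
\]
\end{lemma}
\begin{proof}
By Chebyshev's inequality, $X_i\le2\lambda_i$ and $\nu:=X_i+X_j\ge(\lambda_i+\lambda_j)/2$ outside an event of probability $C/\lambda_i$. Condition on the counts other than $X_i,X_j$, with $\nu$ in this range. Then $X_i$ is binomial with $\nu$ trials and success probability $\lambda_i/(\lambda_i+\lambda_j)\le\frac12$. If $f$ is its mass function, $\log\PP_{\bp}(X)-\log f(X_i)$ is constant. The conditional variance is at least $\lambda_i/4$, so $\max f\le C\lambda_i^{-1/2}$.

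The second difference of $\log f$ centered at $x\le2\lambda_i$ is at most $-\log(1+1/x)\le-1/(3\lambda_i)$. On either side of the mode, $l$ consecutive steps inside $[0,2\lambda_i]$ therefore change $\log f$ by at least $l(l-1)/(6\lambda_i)$. Hence at most $C(1+\sqrt{\eta\lambda_i})$ values $X_i\le2\lambda_i$ put $\log\PP_{\bp}(X)$ in $I$.
\end{proof}

\begin{prop}\label{prop:two}
If at least two $a_i$ are large, then a cell estimate for any admissible $s$ is affordable.
\end{prop}
\begin{proof}
Take $\bp=\bp_s=\bp(s)$. By admissibility, $\sqrt{\lambda_i}\ge B^2/2$ whenever $a_i$ is large, and $\sqrt{\lambda_i}\le2\sqrt{\lambda_k}$ for all $i$. Lemma~\ref{lem:anti} gives
\begin{equation}\label{eq:neartie}
\PP_{\bp}\big(|\log\PP_{\bp}(X)-\log\PP_{\bp}(r)|\le CB^{-2}\big)=O(1/B)\qquad(r\in\{a,b\}).
\end{equation}

\emph{The $p$-values are nearly constant on the cell.} If $d(x,n\bp)\le B$ and $r\in\{a,b\}$, then $|\sqrt{x_i}-\sqrt{r_i}|\le3B$ and $\sqrt{x_i},\sqrt{r_i}\le s_i+6B$. As $s_i\ge1/B$, the variation of $g_{x;r}$ over the cell is at most
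\[
2\sum_i|x_i-r_i|\,\delta/s_i\le Ck\delta B^3\le CB^{-2}.
\]
By \eqref{eq:local}, \eqref{eq:neartie} and \eqref{eq:celltv}, it follows that $|\rho_r(\bp(s'))-\rho_r(\bp)|\le C/B$ for all $s'\in T_s$.

\emph{Evaluating $\rho_r(\bp)$.} For each $i<k$, cut $\{x_i\in\N:|\sqrt{x_i}-\sqrt{\lambda_i}|\le B\}$ into $O(B^8)$ runs of at most $\max\{1,\lfloor\delta\sqrt{\lambda_i}\rfloor\}$ consecutive integers. A \emph{block} is a product of runs, with $x_k=n-\sum_{i<k}x_i$. On every block
\[
|x_k-\lambda_k|\le5kB\sqrt{\lambda_k}\le\lambda_k/2,
\]
so blocks consist of outcomes. There are $B^{O(k)}$ blocks, and by \eqref{eq:local} they carry probability at least $1-1/B$.

Moving one sample from category $k$ to category $i$ changes $\log\PP_{\bp}(x)$ by $\log\frac{\lambda_i}{x_i+1}+\log\frac{x_k}{\lambda_k}$. Such a move stays within a block only if $\sqrt{\lambda_i}\ge1/\delta$, and the change is then $O(kB/\sqrt{\lambda_i})$. Hence $\log\PP_{\bp}$ varies by $O(k^2B\delta)=O(B^{-3})$ on each block.

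Compute $\log\PP_{\bp}$ to within $B^{-3}$ at $r$ and at one point of each block, using Stirling's formula for factorials of integers above $B^5$. Add the estimated masses of the blocks whose computed value is at most that of $r$. These masses have relative error $O(B^{-3})$, and misclassified outcomes fall under \eqref{eq:neartie}. We obtain $\rho_r(\bp)$ to within $C/B$. Let $\widehat M_s$ be the smaller of the two estimates.
\end{proof}

\subsection{Correctness guarantee}

\begin{thm}[Certificates for fixed $k$]\label{thm:fixed}
For all $a,b\in\Omega$, an $\eps$-certificate can be computed deterministically in time $(k/\eps)^{O(k)}(\log2n)^{O(1)}$.
\end{thm}
\begin{proof}
If no point is admissible, then $M^\star\le1/B$ by Lemma~\ref{lem:cells}, and we return $\underline M=0$ with any $\widetilde\bp$. Otherwise compute all cell estimates by Proposition~\ref{prop:one} or~\ref{prop:two}, and let $s$ maximize $\widehat M_s$. By \eqref{eq:cellest} and Lemma~\ref{lem:cells},
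\[
\widehat M_s-C/B\le M(\bp_s)\le M^\star\le\widehat M_s+(C+3k)/B .
\]
For large $C_0$, the pair $(\widehat M_s-\eps/2,\bp_s)$ is an $\eps$-certificate.
\end{proof}

\section{Extension to General $k$}\label{sec:general}

We now remove the exponential dependence on $k$ by determining $M^\star$ to within $O(k^{-1/2})$ in polynomial time.

\subsection{Handling many zero-count categories}

When categories far outnumber samples, a witness can be written down.

\begin{lemma}[An explicit witness]\label{lem:sparse}
Suppose $k\ge132n$, and let $\bp$ be proportional to $y_i=\max\{1,3a_i,3b_i\}$. Then $M(\bp)\ge1-66/\sqrt k$.
\end{lemma}
\begin{proof}
The probability $\PP_{\bp}(x)$ is proportional to $w(x)=\prod_i y_i^{x_i}/x_i!$, and $w(a),w(b)\ge3^n$. The categories observed in $a$ or $b$ have total weight at most $6n$, while $\sum_iy_i\ge k$. If $x$ has $j\le n/4$ samples in these categories, then
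\[
w(x)\le(6n)^j/j!\le(24e)^{n/4}<3^n,
\]
so $x$ lies in both tails. With $j_0=\lfloor n/4\rfloor+1$, a union bound gives
\[
1-M(\bp)\le\binom n{j_0}(6n/k)^{j_0}\le(66n/k)^{j_0}.
\]
This is at most $66/\sqrt k$ if $n\le\sqrt k$. Otherwise it is at most $2^{-\sqrt k/4}\le66/\sqrt k$.
\end{proof}

\subsection{A convex program}

In this subsection and the next, assume $k\le132n$. Define
\[
F(\bp)=\max\{S_{\bp}(a),S_{\bp}(b)\},\qquad
\sigma^2(\bp)=\sum_iv(\lambda_i)-\frac1n\Big(\sum_i\chi(\lambda_i)\Big)^2=\min_{\beta\in\R}\sum_i\Var(Z_i-\beta N_i),
\]
where $(Z_i,N_i)$ is the pair $(Z,N)$ for mean $\lambda_i$. By \eqref{eq:S},
\begin{equation}\label{eq:MF}
M(\bp)=\PP_{\bp}\big(S_{\bp}(X)\ge F(\bp)\big).
\end{equation}
Both $\ell_\lambda(x)$ and $-h(\lambda)$ are convex in $\lambda$, so $F$ is \emph{convex}. It is also lower semicontinuous on $\Delta_k$ and finite in the interior. Let $\bq$ minimize $F$, and put $\mu_i=nq_i$.

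\begin{lemma}[Stability of the minimizer]\label{lem:stable}
Every $\mu_i$ is at least $1/400$. For all $\bp\in\Delta_k$,
\[
F(\bp)-F(\bq)\ \ge\ c\sum_i\min\big\{1,(\sqrt{\lambda_i}-\sqrt{\mu_i})^2\big\}.
\]
\end{lemma}
\begin{proof}
Suppose $\mu_i=0$, and move a fraction $t$ of the way from $\bq$ to the uniform distribution. By convexity, the terms of $F$ other than $-h(\lambda_i)$ increase by at most a fixed multiple of $t$. But $h(tn/k)/t\to\infty$ as $t\to0$ by Lemma~\ref{lem:poisson}(ii), so $F$ decreases. Hence $\bq$ is interior.

By the optimality condition for a maximum of two smooth convex functions, there is $\vartheta\in[0,1]$ such that $G(\bp)=\vartheta S_{\bp}(a)+(1-\vartheta)S_{\bp}(b)$ is minimized at $\bq$ and $G(\bq)=F(\bq)$. Put $\bar r=\vartheta a+(1-\vartheta)b$. Up to a constant, $G(\bp)=\sum_if_i(\lambda_i)$ with $f_i(\lambda)=-\bar r_i\log\lambda-h(\lambda)$. So for some multiplier $\nu$,
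\[
-f_i'(\mu_i)=\bar r_i/\mu_i+h'(\mu_i)=\nu\qquad\text{for all }i .
\]
Averaging with weights $q_i$ gives $\nu=1+\sum_iq_ih'(\mu_i)$. By Lemma~\ref{lem:poisson}(ii) and Jensen's inequality, $1\le\nu\le1+\log(1+k/n)$. Thus $-\log\mu_i\le h'(\mu_i)\le\nu$ yields $\mu_i\ge1/(133e)\ge1/400$. Also $\bar r_i=\nu\mu_i-\chi(\mu_i)\ge\mu_i-1$.

We have $f_i''(\lambda)\ge\bar r_i/\lambda^2+e^{-\lambda}/\lambda$. On $[\mu_i/2,2\mu_i]$ this is at least $c/\mu_i$, by the first term if $\mu_i\ge2$ and by the second if $\mu_i<2$. Let $E_i(\lambda)=f_i(\lambda)-f_i(\mu_i)+\nu(\lambda-\mu_i)$. On that interval $E_i(\lambda)\ge c(\lambda-\mu_i)^2/\mu_i\ge c(\sqrt\lambda-\sqrt{\mu_i})^2$. Outside it, convexity gives $E_i(\lambda)\ge c\mu_i\ge c/400$. Finally, $F(\bp)-F(\bq)\ge G(\bp)-G(\bq)=\sum_iE_i(\lambda_i)$.
\end{proof}

\subsection{Certified $p$-value bounds from the convex program}

Normal approximation for sums over multinomial cells is classical \cite{morris,quine}; see also \cite{klein}. We need a version that permits both vanishing probabilities and a category holding nearly all the mass. Appendix~\ref{app:be} derives it from Bartlett's formula \cite{bartlett}, the usual tool in this literature.

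\begin{lemma}[Uniform normal approximation]\label{lem:be}
Suppose $k\le132n$ and at least $k/2$ of the $\lambda_i$ are at least $\lambda_0:=1/1600$. Then $ck\le\sigma^2(\bp)\le Ck$ and
\[
\sup_{y\in\R}\big|\PP_{\bp}(S_{\bp}(X)\ge y)-\Phi(-y/\sigma(\bp))\big|\le C/\sqrt k .
\]
\end{lemma}

The ratio $F/\sigma$ need not be convex, and Lemma~\ref{lem:be} does not apply on the whole simplex. Lemma~\ref{lem:stable} overcomes both difficulties.

\begin{thm}[The separation level from one convex program]\label{thm:convex}
Let $k\le132n$, let $a,b\in\Omega$ be arbitrary, and let $\bq$ minimize $F$. Then
\[
\Big|M^\star-\Phi\Big(-\frac{F(\bq)}{\sigma(\bq)}\Big)\Big|\le\frac C{\sqrt k}.
\]
Moreover, suppose $F(\bp)\le F(\bq)+10$, and let $\widetilde F$ and $\widetilde\sigma>0$ be within $10$ of $F(\bp)$ and $\sigma(\bp)$. Then both $M(\bp)$ and $\Phi(-\widetilde F/\widetilde\sigma)$ are within $C/\sqrt k$ of $M^\star$.
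\end{thm}
\begin{proof}
By enlarging $C$ we may assume that $k$ exceeds any given constant. By Lemma~\ref{lem:stable}, Lemma~\ref{lem:be} applies at $\bq$, so $ck\le\sigma^2(\bq)\le Ck$. Put $z=F(\bq)/\sigma(\bq)$.

Let $\bp\in\Delta_k$ be arbitrary and let $D=F(\bp)-F(\bq)$. By Lemma~\ref{lem:poisson}, $v$ and $\chi$ are bounded and Lipschitz as functions of $\sqrt\lambda$, and $\sum_i\chi(\lambda_i)/n\le132$. Lemma~\ref{lem:stable} and the Cauchy--Schwarz inequality give
\[
|\sigma^2(\bp)-\sigma^2(\bq)|\le C\sum_i\min\{1,|\sqrt{\lambda_i}-\sqrt{\mu_i}|\}\le C\sqrt{kD},
\]
and hence
\begin{equation}\label{eq:sigma}
|\sigma(\bp)-\sigma(\bq)|\le C\sqrt D .
\end{equation}
Each index with $\lambda_i<\lambda_0$ contributes at least $1/1600$ to the sum in Lemma~\ref{lem:stable}. So there is an absolute $c_0>0$ such that, whenever $D\le c_0k$, Lemma~\ref{lem:be} applies at $\bp$ and $\frac12\le\sigma(\bp)/\sigma(\bq)\le2$.

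\emph{Upper bound when $D\le c_0k$.} Put $z'=F(\bp)/\sigma(\bp)$. By \eqref{eq:MF} and Lemma~\ref{lem:be}, $|M(\bp)-\Phi(-z')|\le C/\sqrt k$. By \eqref{eq:sigma},
\[
z'-z=\frac{D-z\,(\sigma(\bp)-\sigma(\bq))}{\sigma(\bp)}\ \ge\ \frac{D-C|z|\sqrt D}{\sigma(\bp)}\ \ge\ -\frac{Cz^2}{\sqrt k}.
\]
If $z'<z$, every point of $[z',z]$ has absolute value at least $|z|/2$. This is clear for $z\le0$, and for $z>0$ it follows from $z'\ge F(\bq)/\sigma(\bp)\ge z/2$. In all cases, then,
\[
\Phi(-z')-\Phi(-z)\le Cz^2e^{-z^2/8}/\sqrt k\le C/\sqrt k .
\]

\emph{Upper bound when $D>c_0k$.} If $F(\bq)\ge-c_0k/2$, then $F(\bp)\ge c_0k/2$. Lemma~\ref{lem:tail} with a small constant $\zeta$ gives $M(\bp)\le C\sqrt k\,e^{-ck}\le C/\sqrt k$. If instead $F(\bq)<-c_0k/2$, then $z\le-c\sqrt k$ and $\Phi(-z)\ge1-C/\sqrt k$. We have now shown that $M^\star\le\Phi(-z)+C/\sqrt k$.

\emph{Lower bound.} Let $D\le10$. By \eqref{eq:sigma}, $\widetilde F=F(\bq)+O(1)$ and $\widetilde\sigma=\sigma(\bq)+O(1)$, so $|\widetilde F/\widetilde\sigma-z|\le C(1+|z|)/\sqrt k$. For large $k$ the normal density is $O(e^{-z^2/8})$ between these two points. Hence $|\Phi(-\widetilde F/\widetilde\sigma)-\Phi(-z)|\le C/\sqrt k$. The choice $\widetilde F=F(\bp)$, $\widetilde\sigma=\sigma(\bp)$ gives $M^\star\ge M(\bp)\ge\Phi(-z)-C/\sqrt k$, and all the claims follow.
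\end{proof}

\begin{lemma}[Solving the convex program]\label{lem:solve}
If $k\le132n$, then rational $\bp,\widetilde F,\widetilde\sigma$ as in Theorem~\ref{thm:convex} can be computed deterministically in time $(k\log2n)^{O(1)}$.
\end{lemma}

The proof, in Appendix~\ref{app:solve}, replaces $h$ by a concave piecewise linear function and applies the ellipsoid method.

\subsection{The certified intersection test}

Algorithm~\ref{alg:main} combines the three constructions. In it, $C_1\ge1$ is a sufficiently large absolute constant.

\begin{algorithm}[t]
\caption{Complete MVC intersection test}\label{alg:main}
\begin{algorithmic}[1]
\Require Outcomes $a,b\in\Omega$, rational level $\alpha\in(0,1)$ and margin $\tau\ge0$, accuracy $\eps$.
\If{$k<C_1/\eps^2$}
  \State Compute $(\underline M,\widetilde\bp)$ by Theorem~\ref{thm:fixed}.
\ElsIf{$k\ge132n$}
  \State Take $\widetilde\bp$ from Lemma~\ref{lem:sparse} and set $\underline M\gets1-\eps$.
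\Else
  \State Compute $\widetilde\bp,\widetilde F,\widetilde\sigma$ by Lemma~\ref{lem:solve}.
  \State Set $\underline M\gets\Phi(-\widetilde F/\widetilde\sigma)-\eps/2$, evaluating $\Phi$ to within $1/k$.
\EndIf
\If{$\underline M\ge\alpha+\tau$}
  \State \Return \textsf{INTERSECT} with witness $\widetilde\bp$.
\ElsIf{$\underline M+\eps<\alpha-\tau$}
  \State \Return \textsf{DISJOINT}.
\Else
  \State \Return \textsf{UNCERTAIN}.
\EndIf
\end{algorithmic}
\end{algorithm}

\subsection{Correctness guarantee and computational complexity}

\begin{thm}[Soundness, completeness and running time]\label{thm:main}
For all $k\ge2$, $n\ge1$ and $a,b\in\Omega$, the pair $(\underline M,\widetilde\bp)$ in Algorithm~\ref{alg:main} is an $\eps$-certificate. It is computed deterministically in time
\[
(1/\eps)^{O(\min\{k,\,\eps^{-2}\})}\,(k\log2n)^{O(1)} .
\]
Consequently:
\begin{itemize}
\item The answer \textsf{INTERSECT} implies $\rho_a(\widetilde\bp)\ge\alpha+\tau$ and $\rho_b(\widetilde\bp)\ge\alpha+\tau$. It is given whenever $M^\star\ge\alpha+\tau+\eps$.
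\item The answer \textsf{DISJOINT} implies $M^\star<\alpha-\tau$. It is given whenever $M^\star<\alpha-\tau-\eps$.
\item The answer \textsf{UNCERTAIN} implies $|M^\star-\alpha|\le\tau+\eps$.
\end{itemize}
\end{thm}
\begin{proof}
In the first branch Theorem~\ref{thm:fixed} applies. There $k/\eps\le C_1\eps^{-3}=(1/\eps)^{O(1)}$ and $k\le C_1\min\{k,\eps^{-2}\}$, which gives the stated time. In the other two branches $k^{-1/2}\le\eps/\sqrt{C_1}$. For large $C_1$, Lemma~\ref{lem:sparse} or Theorem~\ref{thm:convex} shows that the pair is an $\eps$-certificate, and the time is $(k\log2n)^{O(1)}$ by Lemma~\ref{lem:solve}. The three conclusions follow from $\underline M\le M(\widetilde\bp)\le M^\star\le\underline M+\eps$.
\end{proof}

The margin $\tau=0$ is allowed. In that case the algorithm decides whether the MVCs themselves intersect on every instance with $|M^\star-\alpha|>\eps$.

\section{Summary}

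We gave a sound and complete test for the intersection of two multinomial MVCs. At any fixed tolerance it runs in time polynomial in the number of categories and in the logarithm of the sample size. With few categories, it searches a grid whose size is bounded independently of the sample size, and it resolves ties exactly where they can matter. With many categories, one convex program or one explicit point locates the level at which the sets separate.

The absolute constants have not been optimized and are large, so these are complexity guarantees and we make no claim about practical speed. We do not know whether a running time polynomial simultaneously in $k$, $\log n$ and $1/\eps$ is possible.

\section*{Appendix}

\subsection{Detailed Proof of Lemma~\ref{lem:poisson}}\label{app:poisson}

Write $\Delta f(x)=f(x+1)-f(x)$. For $f$ of polynomial growth we use the Poisson identities
\[
\EE[Nf(N)]=\lambda\,\EE f(N+1),\qquad \frac{d}{d\lambda}\EE f(N)=\EE\,\Delta f(N)=\EE[f(N)(N/\lambda-1)] .
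\]

\begin{proof}
(i) The case $\lambda=0$ is trivial. Let $\xi=|\sqrt x-\sqrt\lambda|$. We have
\[
\log x!\ge x\log x-x+\tfrac12\log(1+x),\qquad x\log(x/\lambda)-x+\lambda\ge\xi^2,\qquad 1+\lambda\le(1+x)(1+\xi)^2 .
\]
Therefore $W(x):=\ell_\lambda(x)-\frac12\log(1+\lambda)\ge\xi^2-\xi\ge\frac12\xi^2-\frac12$. With $w(x)=1+(x-\lambda)^2/(1+\lambda)$, the Cauchy--Schwarz inequality gives
\[
\sum_xe^{-\ell_\lambda(x)/2}\le\big(\EE w(N)\big)^{1/2}\Big(\sum_x1/w(x)\Big)^{1/2}\le C(1+\lambda)^{1/4}.
\]
This says that $\EE e^{W(N)/2}\le C$. Since $W\ge-\frac12$, we get $|\EE W(N)|\le C$, and the three claims follow.

(ii) The identities give
\[
h'(\lambda)=\EE\log\frac{N+1}\lambda,\qquad \chi(\lambda)=\lambda h'(\lambda)=\EE\Big[N\log\frac N\lambda\Big],\qquad h''(\lambda)=-\frac1\lambda+\EE\log\frac{N+2}{N+1}.
\]
Clearly $h'\ge-\log\lambda$, and Jensen's inequality gives $h'\le\log(1+1/\lambda)$ and $\chi\ge0$. The bound on $h''$ follows from the right half of
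\begin{equation}\label{eq:second}
\frac1{\lambda+2}\le\EE\frac1{N+2}\le\EE\log\frac{N+2}{N+1}\le\EE\frac1{N+1}=\frac{1-e^{-\lambda}}\lambda .
\end{equation}

(iii) We have $\chi'=h'+\lambda h''$. Here $0\le h'\le\lambda^{-1/2}$, and $0\le-\lambda h''\le2/(\lambda+2)\le\lambda^{-1/2}$ by \eqref{eq:second}. Since $\partial_\lambda Z=1-N/\lambda-h'(\lambda)$, we also have $v'=\EE[(Z^2-2Z)(N/\lambda-1)]$. This is $O(\lambda^{-1/2})$ by (i) and the Cauchy--Schwarz inequality.

(iv) The Charlier polynomial $H=(N-\lambda)^2-N$ satisfies $\EE[Hf(N)]=\lambda^2\EE\Delta^2f(N)$. So it is orthogonal to $1$ and $N$, and $\EE H^2=2\lambda^2$. By \eqref{eq:second}, $\EE[H(Z-\beta N)]\ge\lambda^2/(\lambda+2)$. Apply the Cauchy--Schwarz inequality.

(v) Let $U=(N-\lambda)/\sqrt\lambda$. On the event $|N-\lambda|\le\lambda/2$, the formulas of Taylor and Stirling show that both $N\log(N/\lambda)-N+\lambda$ and $\ell_\lambda(N)-\frac12\log(2\pi\lambda)$ equal $U^2/2+O((1+|U|^3)/\sqrt\lambda)$. The complement has probability $O(e^{-c\lambda})$, and the fourth moments of all these variables are at most polynomial in $\lambda$. So both variables are within $O(\lambda^{-1/2})$ of $U^2/2$ in $L^2$. It remains to note that $\EE U^2=1$ and $\Var(U^2)=2+1/\lambda$.
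\end{proof}

\subsection{Detailed Proof of Lemma~\ref{lem:be}}\label{app:be}

\begin{proof}
Put $w=\frac12(\lambda_0/(\lambda_0+2))^2$ and $\sigma=\sigma(\bp)$. Parts (i) and (iv) of Lemma~\ref{lem:poisson} give $wk/2\le\sigma^2\le Ck$.

We first study one category, with mean $\lambda$. Let $(Z,Y)$ be either the Poisson pair $(Z,N-\lambda)$ or a centered Gaussian pair with the same covariance. Write
\[
f(t,\theta)=\EE e^{\ii tZ+\ii\theta Y},\qquad y=\lambda\theta^2,\qquad \theta\in[-\pi,\pi],
\]
and denote $f$ by $\phi$ in the Poisson case and by $\gamma$ in the Gaussian case. In both cases
\[
\EE e^{|Z|/2}\le C,\qquad \EE Y^4\le\lambda+3\lambda^2,\qquad |f(0,\theta)|\le e^{-y/5},
\]
where the last bound uses $1-\cos\theta\ge\theta^2/5$. Unless stated otherwise, $t$ is \emph{complex} with $|t|\le t_0$. The absolute constant $t_0\le1/132$ will be decreased finitely many times.

\medskip\noindent\emph{Step 1: decay in $\theta$.} We claim that $|f(t,\theta)|\le Cy^{-3}$ for $y>0$ and $|t|\le\frac18$. For $\gamma$ this follows from $|\gamma|\le\exp(C+C\sqrt y-y/2)$.

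For $\phi$, let $G(x)=\exp(-\ii th(\lambda)-(1-\ii t)\ell_\lambda(x))$ for $x\ge0$, and $G(x)=0$ for $x<0$. Six summations by parts give
\[
|\phi(t,\theta)|\le|e^{\ii\theta}-1|^{-6}\sum_{x\in\mathbb Z}|\Delta^6G(x)|,
\]
so it suffices to bound the sum by $C\lambda^{-3}$. For $\lambda\le100$ this follows from $\sum_x|G(x)|\le\EE e^{|Z|/8}\le C$. Let $\lambda>100$. The terms with $|x-\lambda|>\lambda/2$ total at most
\[
64\,\EE\big[e^{|Z|/8};\ |N-\lambda|>\lambda/2-6\big]\le Ce^{-c\lambda}.
\]
For the other $x$, extend $\ell_\lambda$ to real arguments by the Gamma function and put $z_x=1+|x-\lambda|/\sqrt\lambda$. On $[x,x+6]$ we have $\ell_\lambda'=O((1+|x-\lambda|)/\lambda)$, and $\ell_\lambda^{(j)}=O(\lambda^{1-j})$ for $2\le j\le6$. On this interval, therefore, $|G|\le C|G(x)|$ and $|\ell_\lambda^{(j)}|\le C(z_x/\sqrt\lambda)^j$ for $1\le j\le6$. The chain rule yields
\[
|\Delta^6G(x)|\le\max_{[x,x+6]}|G^{(6)}|\le C|G(x)|\,z_x^6\,\lambda^{-3}.
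\]
Since $\EE[e^{|Z|/8}z_N^6]\le C$, the claim follows. As $f$ is analytic in $t$, the Schwarz lemma now gives
\begin{equation}\label{eq:far}
|f(t,\theta)-f(0,\theta)|\le C|t|\,y^{-3}.
\end{equation}

\medskip\noindent\emph{Step 2: comparing $\phi$ with $\gamma$.} We expand $f(t,\theta)-f(0,\theta)=\EE[(e^{\ii tZ}-1)e^{\ii\theta Y}]$. Since $\EE Z=0$, it equals $\ii t\,\EE[Z(e^{\ii\theta Y}-1)]+O(|t|^2)$, so
\begin{equation}\label{eq:near}
|f(t,\theta)-f(0,\theta)|\le C\big(|t|\sqrt y+|t|^2\big).
\end{equation}
To the next order,
\[
(e^{\ii tZ}-1)e^{\ii\theta Y}=\ii tZ-\tfrac12t^2Z^2-t\theta ZY+O\big(|tZ|^3e^{|Z|/8}+|tZ|\theta^2Y^2\big).
\]
The main terms have the same expectation in both cases, and the remainder has expectation $O(|t|^3+(1+\lambda)|t|\theta^2)$. Comparing exponents also gives $|\phi(0,\theta)-\gamma(0,\theta)|\le\lambda|\theta|^3e^{-y/5}$. Using the expansion for $y\le1$ and \eqref{eq:far} for $y>1$, we obtain
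\begin{equation}\label{eq:diff}
|\phi(t,\theta)-\gamma(t,\theta)|\le C\big(|t|^3+(1+\lambda)|t|\theta^2+\lambda|\theta|^3\big)(1+y)^{-3}.
\end{equation}

\medskip\noindent\emph{Step 3: bounding the modulus.} There is an absolute constant $K\ge\sup v$ such that
\begin{equation}\label{eq:modc}
|f(t,\theta)|\le e^{K|t|^2}(1+y/30)^{-3}.
\end{equation}
Indeed, for $y\le1$, \eqref{eq:near} and $e^{-y/5}\le1-y/6$ give $|f|\le1-y/10+K|t|^2$. For $y>1$, \eqref{eq:far} gives $|f|\le(1+y/15)^{-3}+Ct_0y^{-3}$, which is at most $(1+y/30)^{-3}$ for small $t_0$.

For \emph{real} $t$ we claim that, with $\eta=w/16$ and some absolute $c_1>0$,
\begin{equation}\label{eq:modr}
|f(t,\theta)|\le(1+c_1y)^{-3}\times\begin{cases}e^{-3\eta t^2}&\text{if }\lambda\ge\lambda_0,\\ e^{\eta t^2}&\text{if }\lambda<\lambda_0.\end{cases}
\end{equation}
Note that $\big(\frac{1+y/30}{1+y/60}\big)^3\ge e^{c_2\min\{y,1\}}$ for an absolute $c_2>0$. Put $A=(K+1)/c_2$ and $c_1=\min\{1/60,\eta/(3A)\}$, and require $At_0^2\le1$. If $y\ge At^2$, then \eqref{eq:modc} gives $|f|\le e^{-t^2}(1+y/60)^{-3}$, which implies \eqref{eq:modr}.

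If $y<At^2$, then $(1+c_1y)^3\le e^{\eta t^2}$, and $|f|\le1$ settles the case $\lambda<\lambda_0$. For $\lambda\ge\lambda_0$, the centered variable $U=tZ+\theta Y$ has $\EE U^2\ge wt^2$ by Lemma~\ref{lem:poisson}(iv). It has $\EE|U|^3\le C|t|^3$ because $\EE Y^4\le C\lambda^2$. For small $t_0$, Taylor's formula gives $|f|\le1-wt^2/4\le e^{-4\eta t^2}$. This proves \eqref{eq:modr}.

\medskip\noindent\emph{Step 4: conditioning on the total.} Attach the index $i$ to the quantities for category $i$. Let $\omega_i$ be the right side of \eqref{eq:modr} for real $t$, and of \eqref{eq:modc} for nonreal $t$. Correspondingly, let $\Lambda(t)=e^{-\eta kt^2}$ or $\Lambda(t)=e^{Kk|t|^2}$. The hypothesis on the $\lambda_i$ and the identity $\sum_iy_i=n\theta^2$ give
\[
\omega_i\ge c(1+y_i)^{-3},\qquad \prod_i\omega_i\le C\Lambda(t)(1+n\theta^2)^{-3},\qquad |e^{-\sigma^2t^2/2}|\le\Lambda(t).
\]
Replace one factor at a time, and use \eqref{eq:diff} and $k\le132n$. This yields
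\begin{equation}\label{eq:product}
\Big|\prod_i\phi_i-\prod_i\gamma_i\Big|\le\Big(\prod_i\omega_i\Big)\sum_i\frac{|\phi_i-\gamma_i|}{\omega_i}
\le C\Lambda(t)\,\frac{k|t|^3+n|t|\theta^2+n|\theta|^3}{(1+n\theta^2)^3}.
\end{equation}
Fourier inversion in \eqref{eq:poisson} gives Bartlett's formula,
\[
\Psi(t):=\EE e^{\ii tS_{\bp}(X)}=\frac{e^{\ell_n(n)}}{2\pi}\int_{-\pi}^\pi\prod_i\phi_i(t,\theta)\,d\theta .
\]
On the Gaussian side, $\prod_i\gamma_i=\exp(-\sigma^2t^2/2-n(\theta+\beta t)^2/2)$ with $\beta=\sum_i\chi(\lambda_i)/n\in[0,132]$. As $|\beta t|\le1$, the real part of $(\theta+\beta t)^2$ is at least $\theta^2/3$ for $|\theta|\ge\pi$. Extending the integral to $\R$ therefore shows that
\[
\frac{e^{\ell_n(n)}}{2\pi}\int_{-\pi}^\pi\prod_i\gamma_i(t,\theta)\,d\theta=e^{-\sigma^2t^2/2}\big(1+O(1/n)\big).
\]
Let $R(t)=\Psi(t)-e^{-\sigma^2t^2/2}$. Integrating \eqref{eq:product} and using $n^{-1/2}\le12k^{-1/2}$, we find
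\[
|R(t)|\le C\big(k|t|^3+|t|+k^{-1/2}\big)\Lambda(t).
\]

\medskip\noindent\emph{Step 5: smoothing.} On the disc $|t|\le t_0/\sqrt k$, the function $R$ is analytic, is bounded by $C/\sqrt k$, and vanishes at $0$. By the Schwarz lemma, $|R(t)|\le C|t|$ there. Outside the disc, $k^{-1/2}\le|t|/t_0$. Hence
\[
|R(t)|\le C|t|(1+kt^2)e^{-\eta kt^2}\qquad\text{for all real }|t|\le t_0 .
\]
Esseen's smoothing inequality \cite[Section~XVI.3]{feller} bounds the Kolmogorov distance between $S_{\bp}(X)$ and the centered normal law of variance $\sigma^2$ by
\[
\frac1\pi\int_{-t_0}^{t_0}\frac{|R(t)|}{|t|}\,dt+\frac{24}{\pi t_0\sigma\sqrt{2\pi}}\ \le\ \frac C{\sqrt k}.
\]
The normal law is continuous, so the same bound holds for the closed upper tails in the lemma.
\end{proof}

\subsection{Detailed Proof of Lemma~\ref{lem:solve}}\label{app:solve}

\begin{proof}
For rational $\lambda\ge1/400$, the values $h(\lambda),v(\lambda),\chi(\lambda)$ can be computed to within $k^{-2}$ in time polynomial in $k$ and the length of $\lambda$. We use Lemma~\ref{lem:poisson}(v) when $\lambda\ge Ck^4$, and otherwise truncate the defining series after $O(k^4)$ terms.

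Choose a rational grid that starts at $1/400$, ends just beyond $n$, and has consecutive ratios in $[1+\frac1{2k},1+\frac1k]$. It has $O(k\log2n)$ points. Compute $h$ at these points to within $1/k$, and let $\widetilde h$ be the least concave majorant of the computed values. Since $h+1/k$ is a concave majorant, $\widetilde h\le h+1/k$. Since $0\le\lambda h'(\lambda)\le1$, the function $h$ varies by at most $1/k$ between consecutive grid points, so $\widetilde h\ge h-2/k$.

In the definition of $F$, replace $h$ by $\widetilde h$, and replace the two constants $\sum_i\log a_i!$ and $\sum_i\log b_i!$ by rationals within $1$ of them. Call the result $F_1$. It is convex, and $|F_1-F|\le3$ on the simplex
\[
\{\bp\in\Delta_k:np_i\ge1/400\text{ for all }i\},
\]
which contains $\bq$ by Lemma~\ref{lem:stable}. On this simplex $F_1$ has Lipschitz constant $(nk)^{O(1)}$. It is built from logarithms and explicit piecewise linear functions, so it can be evaluated in time polynomial in $k$, $\log2n$, the length of the argument and the number of bits required.

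For such a function on a rational simplex, the ellipsoid method \cite[Section~4.3]{gls} finds a rational point whose value is within $1$ of the minimum. Its time is polynomial in the size of the data and the logarithm of the Lipschitz constant. The resulting $\bp$ satisfies
\[
F(\bp)\le F_1(\bp)+3\le F_1(\bq)+4\le F(\bq)+7 .
\]
Take $\widetilde F$ within $1$ of $F_1(\bp)$, and obtain $\widetilde\sigma>0$ from the approximate values of $v(\lambda_i)$ and $\chi(\lambda_i)$.
\end{proof}

\end{document}
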